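\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\qed}{\hfill $\square$\par\medskip}
\def\Proof{\noindent{\bf Proof.}\quad}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Two CAT(0) geodesic distances for dendrograms\\ that together recover the Frobenius norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dendrograms on $M$ words are usually compared by the Frobenius norm or by a geodesic distance of nonpositive curvature. The first is insensitive to a few misplaced words, and the second provides unique geodesics and means. The standard geodesic distances differ from the Frobenius norm by a factor of order at least $\sqrt M$. A new family of piecewise Euclidean distances on the dendrogram space is constructed, and each is proved to be CAT(0) and invariant under relabeling. The sum of two fixed members of the family measures the Frobenius length of every path up to absolute constants, and the Frobenius norm up to a factor $O(\sqrt{\log M})$. A single member drawn at random does the latter for each given pair with high probability. We also show that no geodesic distance, whatever its curvature, is within a factor $o(\sqrt{\log M})$ of the Frobenius norm.
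\end{abstract}

\section{Introductory Remarks}

A statistical analysis of dendrograms begins with the choice of a distance. Kobayashi and Orita \cite{KO} tested the difference of two mental lexicons with two distances. One was the Frobenius norm of the difference of two distance matrices, and the other was a geodesic distance derived from the tree space of Billera, Holmes and Vogtmann (BHV) \cite{BHV}. The tests disagreed on some data, and the authors closed by asking which distance should be used.

Each has a merit that the other lacks. On a CAT(0) space such as the BHV space, geodesics and Fr\'echet means are unique and stable \cite{Sturm}, whereas the entrywise mean of dendrograms is not a dendrogram. On the other hand, the Frobenius norm distinguishes the displacement of one word from the loss of a large cluster.

\begin{example}[One misplaced word]\label{ex:word}\rm
For a proper set $A$ of words, let $T_A$ be the dendrogram with distance $0$ within $A$ and distance $1$ otherwise. Let $T_0$ have all distances $1$. If $|A|=M-2$ and $i\notin A$, then
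\[
\|T_A-T_0\|_F^2=(M-2)(M-3),\qquad \|T_A-T_{A\cup\{i\}}\|_F^2=2(M-2).
\]
In the BHV distance on inner edges, $T_{A\cup\{i\}}$ is at least as far from $T_A$ as $T_0$ is. This remains true if each cluster is given an arbitrary weight, and also for a sum of any number of such weighted distances. All of them therefore distort the Frobenius norm by a factor of at least $\sqrt{(M-3)/2}$.
\end{example}

In this paper we show that the two merits can be combined, and that the factor $\sqrt M$ can be lowered to $\sqrt{\log M}$.

In section \ref{sec:def}, the new distances are defined and the main theorem is stated. In section \ref{sec:frob}, they are compared with the Frobenius norm. In section \ref{sec:local}, we study the local structure of the space and find functions that are convex along geodesics. These are used in section \ref{sec:cat} to prove the CAT(0) property, which is the main difficulty.

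Two lines of earlier work are close to ours. First, several geodesic distances on trees are known. Gavryushkin and Drummond \cite{GD} introduced the $\tau$-space, which is a CAT(0) cubical complex, and the $t$-space of dendrograms. The cubical construction was recently extended to nested trees \cite{GH}. For the $\tau$- and $t$-distances, and for the distance of \cite{KO} with leaf edges included, the ratio $d(T_A,T_0)/\|T_A-T_0\|_F$ has order $1$ when $|A|=2$ and is $O(M^{-1/2})$ when $|A|=M-2$. Hence their distortion also has order at least $\sqrt M$. Geometries based on matrices, such as the tropical geometry of \cite{LSTY} and the wald space \cite{GNLH}, are not CAT(0). We know of no earlier CAT(0) distance on dendrograms, or bounded family of them, with distortion $o(\sqrt M)$.

Second, we borrow from the theory of polyhedral complexes. Within one range of cluster sizes, our inner product is that of the orthoscheme complexes of Brady and McCammond \cite{BM}, taken modulo the diagonal. The principle of excluding a short closed geodesic by finding two disjoint arcs of length $\pi$ comes from Gromov's proof of the flag condition \cite{Gromov,BH}. That condition itself is not available here, because Example \ref{ex:word} forces similar clusters to form very acute angles.

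\section{Dendrogram space and window distances}\label{sec:def}

Let $\Omega$ be a set of $M\ge2$ words. A \emph{dendrogram} is a symmetric nonnegative matrix $T$ with zero diagonal such that $T_{ij}\le\max(T_{ik},T_{jk})$. The set $\cD_M$ of dendrograms is the space DG1 of \cite{KO}. The subset on which the height $\max T_{ij}$ is at most one is their DG2.

Two sets are \emph{compatible} if they are nested or disjoint. Every dendrogram is uniquely written as
\begin{equation}\label{eq:coord}
T_{ij}=-\sum_{A\ni i,j}x_A\qquad(i\ne j),
\end{equation}
where $A$ runs over the sets of at least two words, $x_A\ge0$ for $A\neq\Omega$, and the sets with $x_A>0$ are pairwise compatible. These sets and $\Omega$ are the clusters of $T$. The number $x_A$ is the length of the edge above $A$, and $-x_\Omega$ is the height. We identify $T$ with the formal sum $x=\sum x_A[A]$. Each compatible family spans a \emph{cell}.

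For $\theta\in\mathbb R/\mathbb Z$, call the numbers $\exp((k+\theta)/7)$, $k\in\mathbb Z$, the \emph{breaks}. We only use values of $\theta$ for which no break is an integer. This excludes a countable set and allows $\theta=1/4$ and $3/4$. An interval $(\sigma,\sigma')$ between consecutive breaks is a \emph{window}. Note that $\sigma'\le7\sigma/6$. For compatible $A$ and $B$ with $|A|\le|B|$, put
\begin{equation}\label{eq:gram}
\langle[A],[B]\rangle_\theta=
\begin{cases}
(|A|-\sigma)(\sigma'-|B|)&\text{if $A\subseteq B$ and $|A|,|B|$ are in one window $(\sigma,\sigma')$,}\\
0&\text{otherwise.}
\end{cases}
\end{equation}

Two disjoint clusters with sizes in one window cannot lie in a third such cluster. Hence the clusters of a cell in a given window fall into \emph{chains} of nested sets, and different chains have no word in common. To a chain we attach the function $y=\sum x_A\one_{(\sigma,|A|)}$ on $(\sigma,\sigma')$, the sum being over the chain, and its mean value $\bar y$. Then
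\begin{equation}\label{eq:var}
\|x\|_\theta^2=\sum_{\rm chains}(\sigma'-\sigma)\int_\sigma^{\sigma'}(y-\bar y)^2 .
\end{equation}
Thus (\ref{eq:gram}) is positive definite on each cell. The \emph{window distance} $d_\theta$ is the shortest path length in $\cD_M$ for these Euclidean structures. It is clearly invariant under relabeling of the words.

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

\begin{theorem}\label{thm:main}
(1) For every $M$ and $\theta$, $(\cD_M,d_\theta)$ is a complete CAT(0) space. The dendrograms of height at most one form a convex subset.

(2) If $\theta$ and $\theta'$ are at distance $\epsilon$ in $\mathbb R/\mathbb Z$, then for all $T,T'\in\cD_M$,
\[
c\,\epsilon\,\|T-T'\|_F\le d_\theta(T,T')+d_{\theta'}(T,T')\le C\sqrt{\log M}\,\|T-T'\|_F .
\]
The same inequalities hold for the lengths of any piecewise linear path in $\cD_M$, without the factor $\sqrt{\log M}$.

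(3) If a geodesic distance $d$ on $\cD_M$ satisfies $\|T-T'\|_F\le d(T,T')\le D\|T-T'\|_F$ for all $T,T'$, then $D\ge c\sqrt{\log M}$.
\end{theorem}

In particular, the two distances $d_{1/4}$ and $d_{3/4}$ serve for every $M$. For one distance alone we obtain the following.

\begin{corollary}\label{cor:single}
Fix $T,T'\in\cD_M$ and $\epsilon\in(0,1)$. The inequalities
\[
c\,\epsilon\,\|T-T'\|_F\le d_\theta(T,T')\le C\sqrt{\log M}\,\|T-T'\|_F
\]
hold (i) with probability at least $1-\epsilon$ when $\theta$ is uniformly distributed, and (ii) whenever $7\log|A|-\theta$ is at distance at least $\epsilon$ from $\mathbb Z$ for all clusters $A$ of $T$ and $T'$.
\end{corollary}

\section{Comparison with the Frobenius norm}\label{sec:frob}

Let $x=\sum x_A[A]$ be a combination of a compatible family with coefficients of any sign. Let $X(x)$ be the matrix with zero diagonal and entries $\sum_{A\ni i,j}x_A$. For a word $i$, put
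\[
q_i(s)=\sum_{A\ni i,\ |A|>s}x_A .
\]
List the other words in the order in which they join $i$. The $k$-th of the corresponding entries in row $i$ is the value of $q_i$ on $[k,k+1)$. Therefore
\begin{equation}\label{eq:rows}
\|X(x)\|_F^2=\sum_i\int_1^\infty q_i(s)^2\,ds .
\end{equation}

\begin{lemma}\label{lem:cell}
(1) $\|x\|_\theta^2\le\|X(x)\|_F^2/6$.

(2) Suppose that $\chi(s)$ vanishes at the breaks and is $\Lambda$-Lipschitz as a function of $7\log s$. Put $\chi x=\sum\chi(|A|)x_A[A]$. Then $\|X(\chi x)\|_F\le C\Lambda\|x\|_\theta$.
\end{lemma}

\Proof
Fix a chain in a window $(\sigma,\sigma')$, and put $w=\sigma'-\sigma$ and $v^2=\int(y-\bar y)^2$. The smallest cluster of the chain has more than $\sigma$ words. For each of them $q_i-y$ is constant on the window, so $v^2\le\int_\sigma^{\sigma'}q_i^2$. Since $w\le\sigma/6$, assertion (1) follows from (\ref{eq:var}) and (\ref{eq:rows}).

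For (2), let $Y(s)=\sum_{|A|>s}\chi(|A|)x_A$, summed over the chain. Integration by parts gives
\[
Y(s)=\chi(s)(y(s)-\bar y)+\int_s^{\sigma'}\chi'\,(y-\bar y).
\]
As $|\chi|\le\Lambda$ and $|\chi'|\le C\Lambda/w$, we obtain $\sigma Y(\sigma)^2+\int_\sigma^{\sigma'}Y^2\le C\Lambda^2v^2$. The left side equals $\sum_ia_i^2$, where $a_i$ is the sum of $\chi(|A|)x_A$ over the clusters of the chain containing $i$.

Now form the functions $q_i$ for $\chi x$. The chain contributes only for the fewer than $\sigma'$ words of its largest cluster. Its contribution is $a_i$ below the window, $a_i$ or $Y(s)$ in the window, and zero above it. Number the windows $W_k$ increasingly, with widths $w_k$, and let $n_k^2$ be the sum of $wv^2$ over the chains of $W_k$. By the triangle inequality,
\[
\Bigl(\sum_i\int_{W_k}q_i^2\Bigr)^{1/2}\le C\Lambda\sum_{l\ge k}\sqrt{w_k/w_l}\;n_l .
\]
The widths grow geometrically and $\sum n_k^2=\|x\|_\theta^2$. Young's convolution inequality and (\ref{eq:rows}) prove (2).
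\qed

\noindent{\bf Proof of Theorem \ref{thm:main}(2) and Corollary \ref{cor:single}.}\quad
Let $\rho_\theta(s)$ be the distance from $7\log s-\theta$ to $\mathbb Z$. Since $\rho_\theta+\rho_{\theta'}\ge\epsilon$, the function $\chi=\rho_\theta/(\rho_\theta+\rho_{\theta'})$ satisfies Lemma \ref{lem:cell}(2) for $\theta$ with $\Lambda=1/\epsilon$, and so does $1-\chi$ for $\theta'$. The maps $x\mapsto X(\chi x)$ and $x\mapsto X((1-\chi)x)$ are continuous and linear on cells. Hence they are $C/\epsilon$-Lipschitz for $d_\theta$ and $d_{\theta'}$, respectively. Their sum is $-T$. This proves the lower bounds, for distances and for lengths. The upper bound for lengths is Lemma \ref{lem:cell}(1).

For the upper bound on distances we use the tropical segment (see \cite{LSTY}). As $t$ decreases to $0$, the off-diagonal entries $\max(T_{ij},T'_{ij}-t)$ describe a path in $\cD_M$ from $T$ to $\max(T,T')$. If $e_1\ge e_2\ge\cdots$ are the positive entries of $T'-T$, its Frobenius length is
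\[
\int_0^\infty\sqrt{\#\{k:e_k>t\}}\,dt\le\sum_k\frac{e_k}{\sqrt k}\le\sqrt{1+2\log M}\,\|T-T'\|_F .
\]
Join $T'$ to $\max(T,T')$ in the same way and apply Lemma \ref{lem:cell}(1).

By what was just proved, for a suitable $c$ any two values of $\theta$ that violate the lower bound of the corollary are within $\epsilon/2$ of each other. This gives (i). For (ii), apply Lemma \ref{lem:cell}(2) to $\chi=\min(1,\rho_\theta/\epsilon)$.
\qed

\noindent{\bf Proof of Theorem \ref{thm:main}(3).}\quad
We may assume that $M$ is large. Put $K=\lfloor\log_4(M/2)\rfloor$ and $h_k=1-2^{1-k}$. Take disjoint sets $S_1,\dots,S_K$ with $|S_k|=4^k$, and one more word $z$. Define $T_{ij}=h_{\max(k,l)}$ for distinct $i\in S_k$ and $j\in S_l$, and $T_{zj}=h_l$ for $j\in S_l$. Let all other distances be $1$. Obtain $T'$ by putting $z$ at distance $1$ from every word. Then $\|T-T'\|_F^2=8K$.

A $d$-geodesic from $T$ to $T'$ has Frobenius length at most $D\sqrt{8K}$. It therefore suffices to show that every path $T(t)$ from $T$ to $T'$ has Frobenius length at least $cK$. We may assume that its length is at most $K$. Put
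\[
\psi_k(t)=\Bigl(\sum_{j\in S_k}(T_{zj}(t)-h_k)_+^2\Bigr)^{1/2}.
\]
This is a $1$-Lipschitz function of $T(t)$, and it goes from $0$ to $2$.

Suppose that $2^k\ge8K$, $k<K$ and $\psi_k(t)\le1/2$. At least three quarters of the words $i\in S_k$ then satisfy $T_{zi}(t)\le h_k+2^{-k}=h_{k+1}$. For these $i$ and all $j\in S_{k+1}$, the ultrametric inequality gives
\[
(T_{zj}(t)-h_{k+1})_+\le|T_{ij}(t)-T_{ij}|.
\]
Averaging the squares over $i$ yields $\psi_{k+1}(t)^2\le K^2/(\frac34 4^k)\le1/16$.

Let $t_k$ be the first time at which $\psi_k=1/2$. We have shown that $\psi_{k+1}\le1/4$ up to time $t_k$. Hence $t_{k+1}>t_k$, and the path has length at least $1/4$ between these times. There are $K-O(\log K)$ such values of $k$.
\qed

\section{Local structure and convex functions}\label{sec:local}

\subsection{Weighted models}

For the induction we need a class of spaces that is closed under passing to tangent cones. A \emph{model} $\cK$ is given by a finite set $\Omega$ of \emph{atoms} with positive integer masses $m_i$. From now on $|A|$ denotes mass, and a \emph{cluster} is a proper subset of $\Omega$ with at least two atoms.

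Let $|A|$ lie in the window $(\sigma,\sigma')$. At most one atom of $A$ has mass greater than $\sigma$. If there is one, we call it the \emph{base} of $A$ and let $\alpha$ be its mass. Otherwise let $\alpha=\sigma$. Put
\[
\beta=\min(\sigma',|\Omega|),\qquad w=\beta-\alpha\le\alpha/6,\qquad \varphi(A)=(|A|-\alpha)/w .
\]
Nested clusters in one window have the same $\alpha$ and $\beta$. The points of $\cK$ are the nonnegative combinations of compatible clusters. Its path metric $d$ is defined by
\[
\langle[A],[B]\rangle=w\,\varphi(A)(1-\varphi(B))\quad\text{for $A\subseteq B$ in one window,}
\]
all other compatible pairs being orthogonal. In other words, $[A]$ is the function $\one_{(\alpha,|A|)}-\varphi(A)$ in $L^2(\alpha,\beta)$, with a separate copy of $L^2$ for each chain.

Let $x\in\cK$, and let $\cF$ be the family of clusters \emph{present} at $x$, that is, those with $x_A>0$. Each $N\in\cF\cup\{\Omega\}$ is a \emph{node}. Its \emph{children} are the maximal members of $\cF$ properly contained in $N$ and the remaining atoms of $N$. Let $\cK_N$ be the model whose atoms are the children of $N$, and let $\varphi_N$ be its function $\varphi$.

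A cluster $A\notin\cF$ that is compatible with $\cF$ is a cluster of exactly one $\cK_N$. Let $A^-$ be its base in $\cK_N$ if this base belongs to $\cF$. Let $A^+=N$ if $N\in\cF$ and $N$ is in the window of $A$. Omitting undefined terms, put
\[
[A]^\perp=[A]-(1-\varphi_N(A))[A^-]-\varphi_N(A)[A^+].
\]
The corresponding function is exactly the one representing $A$ in $\cK_N$, extended by zero. It has mean zero and is supported between consecutive masses of the present chain. Thus it is orthogonal to $\cF$ and to the vectors belonging to other nodes. The tangent cone at $x$ is therefore the orthogonal product
\begin{equation}\label{eq:product}
\mathbb R^{\cF}\times\prod_N\cK_N .
\end{equation}

A function $h$ on clusters defines a \emph{linear function} $h(x)=\sum x_Ah(A)$. Its \emph{normal part} at $N$ is the linear function on $\cK_N$ given by
\begin{equation}\label{eq:normal}
h^N(A)=h(A)-(1-\varphi_N(A))h(A^-)-\varphi_N(A)h(A^+).
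\end{equation}
Call two points $u,v$ of a cone \emph{opposite} if $\|u\|=\|v\|=d(u,v)/2$. The \emph{kink} of a function $f$ at $t$ is $f'(t+)-f'(t-)$.

Let $\gamma$ be a local geodesic through $x$, either in $\cK$ or in its unit sphere. Its backward and forward velocities are opposite in (\ref{eq:product}), and hence in every factor. Their Euclidean components cancel, so the kink of $h\circ\gamma$ is
\begin{equation}\label{eq:kink}
\sum_N\bigl(h^N(u_N)+h^N(v_N)\bigr),\qquad\text{with $u_N,v_N$ opposite in $\cK_N$.}
\end{equation}
Only clusters that are present somewhere on $\gamma$ occur in $u_N$ and $v_N$.

\subsection{Moving a block of atoms}

The next lemma controls the sign of the terms in (\ref{eq:kink}), whatever the codimension of the face that $\gamma$ crosses.

Let $P$ be a set of atoms of mass $\mu$, and let $W$ be a window whose upper end lies in $(\mu,7\mu/3]$. A cluster that contains $P$ and has mass in $W$ is called a \emph{shell}. Let $\cK'$ be the subcomplex spanned by the clusters disjoint from $P$, the shells, and the clusters that contain $P$ and have mass above $W$.

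A \emph{target} $q$ is an atom outside $P$ or the symbol $\infty$, which belongs to no cluster. We attach to it an interval $(\alpha_0,\beta_0)$ and a function $\psi$.
\begin{itemize}
\item If $q$ is an atom, then $\alpha_0=m_q$, and $\beta_0$ is the smaller of $|\Omega|$ and the first break above $m_q$. The \emph{target clusters} are those with base $q$. On them $\psi=1-\varphi$.
\item If $q=\infty$, then $\beta_0=|\Omega|$, and $\alpha_0$ is the larger of $\max m_i$ and the last break below $|\Omega|$. The target clusters are those in the window of $|\Omega|$. On them $\psi=\varphi$.
\end{itemize}
On all other clusters $\psi=0$. Every target cluster has $(\alpha,\beta)=(\alpha_0,\beta_0)$. Put $w_0=\beta_0-\alpha_0$.

\begin{lemma}\label{lem:block}
Let $h$ be a linear function on $\cK'$ such that
\begin{equation}\label{eq:hyp1}
h(A)\ge\one[A\text{ contains exactly one of }P,q]-\psi(A)
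\end{equation}
whenever $A$ is not a shell. For every shell $F$ assume that $h(F)\ge0$ and, if $\mu<w_0$, that
\begin{equation}\label{eq:hyp2}
h(F)^2\ge\|[F]\|^2\,(1/\mu-1/|F|).
\end{equation}
Then $h(u)+h(v)\ge0$ for all $u,v\in\cK'$ that are opposite in $\cK$.
\end{lemma}

\Proof
We may assume equality in (\ref{eq:hyp1}). If $q$ is an atom, $h$ is negative only on the target clusters containing $P$, where it equals $\varphi-1$. If $q=\infty$, it is negative only on the target clusters disjoint from $P$, where it equals $-\varphi$. There are no such clusters if $\mu\ge w_0$, so let $\mu<w_0$. Then $\alpha_0>6\mu$, and $W$ lies below the window of the target clusters.

Let $\xi=[P\cup\{q\}]$ if $q$ is an atom, and $\xi=[\Omega\setminus P]$ if $q=\infty$. Put $\lambda=\|\xi\|/\mu$, so that $\lambda^2=1/\mu-1/w_0$. Wherever $h(A)<0$, we have $h(A)=-\langle\xi,[A]\rangle/\mu$. All inner products of compatible clusters are nonnegative, so the Cauchy--Schwarz inequality gives
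\begin{equation}\label{eq:min}
h(x)\ge-\lambda\|x\|,\quad\text{with equality only on the ray through $\xi$.}
\end{equation}

\emph{A direction of descent.} We claim that at each $x\in\cK'$ there is a unit vector $z$, pointing into a cell of $\cK'$ that contains $x$, with $h(z)\le-\lambda$.

Let $F$ be the largest shell present at $x$ and put $z_1=-[F]$. If no shell is present, put $F=P$ and $z_1=0$. Let $N$ be the smallest node properly containing $F$. We move $F$ toward the target as follows. If $q\notin N$, put $G=N$ and $G'=N\setminus F$. If $q\in N$, let $G$ be the child of $N$ containing $q$, and put $G'=G\cup F$.

Let $(\alpha,\beta)$ be the interval of $G$, taken to be $(\alpha_0,\beta_0)$ when $G$ is $\Omega$ or $\{q\}$. Put $z_2=[G']-[G]$, where a set whose mass is outside $(\alpha,\beta)$ is read as zero. The function representing $z_2$ is, up to sign, the centered indicator of an interval of some length $e\le|F|$. Hence $\|z_2\|^2=e(1-e/w)$. By (\ref{eq:hyp1}),
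\[
h(z_2)=\begin{cases}-(1-e/w_0)&\text{if $G$ is a target cluster, $\Omega$ or $\{q\}$,}\\ -1&\text{otherwise.}\end{cases}
\]
Thus, if $|F|<w_0$, the squared slope $h(z_2)^2/\|z_2\|^2$ is at least $1/|F|-1/w_0$. By (\ref{eq:hyp2}), the squared slope of $z_1$ is at least $1/\mu-1/|F|$. The two vectors are orthogonal, and every nonnegative combination of them points into a cell of $\cK'$. For the best combination the squared slopes add, which proves the claim. If $|F|\ge w_0$, then $z_1$ alone suffices.

\emph{A distance estimate.} Fix $s>0$. Put $\xi_s=s\xi/\|\xi\|$ and
\[
Q(x)=\|x\|^2+s^2+2s\,h(x)/\lambda .
\]
By (\ref{eq:min}), $Q$ is positive except at $\xi_s$. With $z$ as above, the derivative of $Q$ at $x$ in the direction $y=sz-x$ is at most
\[
2s\langle x,z\rangle-2\|x\|^2-2s^2-2s\,h(x)/\lambda=-\|y\|^2-Q(x)\le-2\|y\|\sqrt{Q(x)} .
\]
So at every $x\ne\xi_s$ we have $y\neq0$, and $\sqrt Q$ decreases at rate at least one in this direction. For $0<\eta<1$, the function $\sqrt Q+\eta\,d(u,\cdot)$ attains its minimum on $\cK'$, and it can do so only at $\xi_s$. Letting $\eta\to1$ gives $d(u,\xi_s)\le\sqrt{Q(u)}$, and likewise for $v$. If $u\ne0$, then as $s\to0$,
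\[
2\|u\|=d(u,v)\le\sqrt{Q(u)}+\sqrt{Q(v)}=2\|u\|+s\,\frac{h(u)+h(v)}{\lambda\|u\|}+O(s^2).
\]
The lemma follows.
\qed

For an atom $p$, and $q$ an atom or $\infty$, let $D_{pq}$ be the linear function that equals $1$ on the clusters containing exactly one of $p,q$, and $0$ on the others.

\begin{corollary}\label{cor:D}
For $h=D_{pq}$, every term of (\ref{eq:kink}) is nonnegative.
\end{corollary}

\Proof
The normal part at $N$ vanishes if $p,q$ are both outside $N$ or both in one child. Otherwise apply Lemma \ref{lem:block} in $\cK_N$. If $p,q$ lie in different children, take the lighter child as $P$ and the other as the target. If only one of them lies in $N$, take its child as $P$ and $\infty$ as the target. Let $W$ be the window of $\mu=|P|$, so that $\cK'=\cK_N$.

Formula (\ref{eq:normal}) gives (\ref{eq:hyp1}) and $h^N\ge0$ on shells. If $\mu<w_0$, it gives $h^N(F)\ge\varphi_N(F)=e/w$, where $e=|F|-\mu$. Since $\|[F]\|^2\le e$ and $w\le\mu$, condition (\ref{eq:hyp2}) holds.
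\qed

\section{CAT(0) property of the window distances}\label{sec:cat}

\begin{theorem}\label{thm:model}
Every model $\cK$ is CAT(0).
\end{theorem}

We use induction on the number of atoms. With at most two atoms, $\cK$ is a point. At $x\ne0$, all the models in (\ref{eq:product}) have fewer atoms. Thus $\cK$ is locally CAT(0) away from the origin, and its unit sphere is locally CAT(1). If $\cK$ is not CAT(0), this sphere contains a closed geodesic
\[
\gamma(t)=\sum x_A(t)[A],\qquad t\in\mathbb R/\ell\mathbb Z,\qquad \ell<2\pi
\]
\cite[II.3.14, II.4.16]{BH}. We derive a contradiction.

A \emph{sinusoid} is a solution of $f''+f=0$. Along $\gamma$, a linear function is continuous and is made of finitely many sinusoids. If such a function $f$ equals the sinusoid $L$ just after a time $\tau$, then
\begin{equation}\label{eq:duhamel}
f(t)=L(t)+\sum_{\tau<s<t}({\rm kink\ at\ }s)\,\sin(t-s).
\end{equation}
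So nonnegative kinks imply $f\ge L$ on $[\tau,\tau+\pi]$. In particular:
\begin{itemize}
\item[(S)] If the kinks of $f$ are nonnegative wherever $f>0$, then $\{f>0\}$ is empty, the whole circle, or a single arc of length at least $\pi$.
\end{itemize}

Call a cluster \emph{active} if it is present somewhere on $\gamma$. Let $W=(\sigma,\sigma')$ be the lowest window containing the mass of an active cluster. From here on, a chain means a chain of present clusters in $W$. Its smallest and largest members are its \emph{bottom} and \emph{top}. By the choice of $W$, all children of a bottom are atoms.

\subsection{A rigid block}

If an atom $j$ lies in the top of a chain at time $t$, put
\[
f_j(t)=\Bigl(\sum_{A\text{ in this chain}}x_A(t)\bigl(\one[j\in A]-\varphi(A)\bigr)\Bigr)_+ .
\]
Otherwise put $f_j(t)=0$. This function is continuous, and it is positive when $j$ lies in a bottom.

\begin{lemma}\label{lem:f}
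All kinks of $f_j$ are nonnegative. If $f_j(t)>0$ and $j$ is not in a bottom at time $t$, the kink at $t$ is zero.
\end{lemma}

\Proof
At a zero of $f_j$ there is nothing to prove. Near any other time, $f_j$ is the linear function $h=\one[j\in A]-\varphi(A)$ on the clusters in $W$ that are nested with a fixed present cluster containing $j$. Let $N$ be the smallest present cluster containing $j$. The function $\varphi$ is affine in the mass, with values $0$ at $\alpha$ and $1$ at $\beta$. By (\ref{eq:normal}), all normal parts of $h$ therefore vanish on active clusters, except for
\begin{equation}\label{eq:fN}
h^N(A)=\one[j\in A]-\varphi_N(A).
\end{equation}
On active clusters this equals $D_{j\infty}^N$. If $N$ is not the bottom, it also equals $-D_{jq}^N$ for an atom $q$ of the bottom. Apply Corollary \ref{cor:D}.
\qed

\begin{lemma}\label{lem:rigid}
There is an atom $r$ such that $R=\{j:D_{rj}\equiv0\text{ on }\gamma\}$ has mass greater than $\sigma/2$ and is contained in a bottom at some time.
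\end{lemma}

\Proof
Take $i$ with $f_i\not\equiv0$. By (S), $f_i>0$ on an interval $[t_1,t_2]$ of length $\ell/2<\pi$, with midpoint $t_0$ say. On this interval let $a(t)=\sum x_A(t)(1-\varphi(A))$, summed over the chain of $i$. Choose $\tau$ minimizing $a(t)/\cos(t-t_0)$. Let $A_0,A_1,A_2$ be the bottoms of the chain of $i$ at the times $\tau,t_1,t_2$.

Suppose that $\tau<t_2$. Just after $\tau$, the bottom is some $A_+\subseteq A_0$ and $a$ equals a sinusoid $L$. By the choice of $\tau$, $L$ is at least a positive multiple of $\cos(t-t_0)$ on $[\tau,t_2]$. For $j\in A_+$ we have $f_j=L$ just after $\tau$, so $f_j>0$ on $[\tau,t_2]$ by (\ref{eq:duhamel}). While $f_i$ and $f_j$ are positive, the property that $i$ and $j$ have the same chain is locally constant. Thus $A_+$ lies in the top of the chain of $i$ at time $t_2$. It follows that $|A_2\setminus A_0|<\sigma'-\sigma\le\sigma/6$. This is trivially true if $\tau=t_2$.

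Likewise $|A_1\setminus A_0|<\sigma/6$. Hence $|A_1\cup A_2|<3\sigma/2$ and $|A_1\cap A_2|>\sigma/2$. For $r,j\in A_1\cap A_2$, the function $D_{rj}$ vanishes at $t_1$ and $t_2$. Both arcs between these times are shorter than $\pi$, so $D_{rj}\equiv0$ by (S) and Corollary \ref{cor:D}. Therefore $A_1\cap A_2\subseteq R\subseteq A_1$.
\qed

Put $\mu=|R|$. Every active cluster contains $R$ or is disjoint from it. Since $\mu>\sigma'-\sigma$, the present clusters in $W$ that contain $R$, if any, form a whole chain, which we call the chain of $R$. All clusters in $W$ containing $R$ have the same $\alpha$ and $w$, because a base would have to lie in $R$. In particular, $\mu<\alpha$ implies $\alpha=\sigma$. Define
\[
b=f_r=\sum_{A\supseteq R,\ |A|\in W}x_A(1-\varphi(A)),\qquad g_j=(b-D_{rj})_+ .
\]
We have $g_j=f_j$ when $j$ is in the top of the chain of $R$, and $g_j=0$ otherwise. So Lemma \ref{lem:f} applies to $b$ and to $g_j$. Finally put
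\[
\kappa=\frac{(\alpha-\mu)_+\,w}{2\mu\alpha}<1,\qquad E_j=D_{rj}-(1-\kappa)b .
\]

\begin{lemma}\label{lem:E}
The kinks of $E_j$ are nonnegative wherever $D_{rj}>0$.
\end{lemma}

\Proof
First let $b(t)>0$, and let $N$ be the bottom of the chain of $R$. Then $j\notin N$. On active clusters, the only nonzero normal part of $b$ is $b^N=1-\varphi_N=D_{rj}^N$. Thus each term of (\ref{eq:kink}) for $E_j$ is $1$ or $\kappa$ times the term for $D_{rj}$, and Corollary \ref{cor:D} applies.

Next let $b(t)=0$. The atoms of $R$ are then children of a single node $N$, which is $\Omega$ or has mass above $W$. At every other node $E_j$ and $D_{rj}$ have the same normal part. Since $D_{rj}>0$, either $j\notin N$, or $j$ lies in a child $J$ of $N$ that is a present cluster. Apply Lemma \ref{lem:block} in $\cK_N$ with $P=R$, the window $W$, and the target $\infty$ or $J$, respectively. The active clusters of $\cK_N$ belong to $\cK'$, and (\ref{eq:hyp1}) follows from (\ref{eq:normal}).

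A shell $F$ contains no present cluster, because $\mu+\sigma>\sigma'$. Hence $j\notin F$ and $E_j^N(F)=\varphi+\kappa(1-\varphi)$, where $\varphi=\varphi(F)$. Condition (\ref{eq:hyp2}) holds because
\[
\|[F]\|^2\Bigl(\frac1\mu-\frac1{|F|}\Bigr)=w\varphi(1-\varphi)\,\frac{w\varphi+\alpha-\mu}{\mu|F|}\le\varphi^2+2\kappa\varphi(1-\varphi),
\]
where we used $w^2\le\mu\alpha$ and $|F|\ge\alpha$.
\qed

\subsection{An area argument}

The correction $\kappa b$ was needed only at times when $b=0$. We now show that it is never needed.

\begin{lemma}\label{lem:area}
If $b$ vanishes somewhere, then $\kappa=0$.
\end{lemma}

\Proof
Suppose not. Then $\alpha=\sigma$, $k:=\sigma-\mu>0$, and we may assume that $\{b>0\}=(0,\omega)$ with $\pi\le\omega\le\ell$. Restrict $b$ and $g_j$ to $[0,\omega]$, and extend them by zero to $2\pi$-periodic functions. Their kinks are nonnegative, so they are the support functions of convex polygons $B\supseteq B_j$ in the plane, possibly degenerate. The area of such a polygon is half the sum of the products of the value and the kink.

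Let $N$ be the bottom of the chain of $R$ at a time $t\in(0,\omega)$. If $j\notin N$, the value or the kink of $g_j$ at $t$ is zero. If $j\in N$, then $g_j(t)=b(t)$. For every active cluster $A$ of $\cK_N$,
\[
\sum_{j\in N}m_j\bigl(\one[j\in A]-\varphi_N(A)\bigr)=|A|-\varphi_N(A)|N|=\sigma(1-\varphi_N(A)).
\]
By (\ref{eq:fN}), the kink of $\sum_{j\in N}m_jg_j$ is thus $\sigma$ times the kink of $b$. Hence $\sum_jm_j\,{\rm area}(B_j)=\sigma\,{\rm area}(B)$. Since $B_j=B$ for $j\in R$,
\begin{equation}\label{eq:sumarea}
\sum_{j\notin R}m_j\,{\rm area}(B_j)=k\,{\rm area}(B).
\end{equation}

We claim that
\begin{equation}\label{eq:thin}
{\rm area}(B_j)\le2\kappa\,{\rm area}(B)\qquad(j\notin R).
\end{equation}
We may assume that $g_j$ has a nonzero kink at a time $s$ in its arc of positivity $(p,q)\subseteq(0,\omega)$. Then $j$ is in the bottom at time $s$, so $D_{rj}(s)=0$.

Suppose that $(p,q)=(0,\omega)$. Then $D_{rj}$ also vanishes at $0$ and $\omega$. By (S), it is positive on an arc of length at least $\pi$ inside $(0,s)$ or $(s,\omega)$. By Lemma \ref{lem:f}, $g_j$ is a sinusoid on that arc. It is positive on the arc and at one endpoint, which is impossible. After reversing time if necessary, we therefore have $q<\omega$, and so $E_j(q)=\kappa b(q)>0$.

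By Lemma \ref{lem:E} and (S), $E_j$ is positive on an arc of length at least $\pi$ around $q$. The set $\{g_j>\kappa b\}=\{E_j<0\}$ lies in $(p,q)$ and avoids this arc. It is thus contained in an interval of length at most $\ell-\pi<\pi$. Consequently there is a time $t$ such that the $2\pi$-periodic extensions satisfy $g_j\le\kappa b$ at both $t$ and $t+\pi$.

This means that $B_j$ lies in a strip of width at most $\kappa H$, where $H=b(t)+b(t+\pi)$ is the width of $B$ in the same direction. Let $L$ be the greatest length of a chord of $B$ parallel to the strip. Then ${\rm area}(B_j)\le\kappa HL$, while ${\rm area}(B)\ge HL/2$ by convexity. This proves (\ref{eq:thin}).

An atom with $g_j\not\equiv0$ spends time at least $\pi$ in the top of the chain of $R$, whose mass is less than $\sigma'$. These atoms therefore have total mass at most $2\sigma'$. From (\ref{eq:sumarea}) and (\ref{eq:thin}),
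\[
k\,{\rm area}(B)\le4\kappa\sigma'\,{\rm area}(B)=\frac{2w\sigma'}{\mu\sigma}\,k\,{\rm area}(B)\le\frac79\,k\,{\rm area}(B).
\]
So $B$ has area zero. Then $b$ has no kink in $(0,\omega)$, $\omega=\pi$, and $B$ is a segment with one end at the origin.

Every $B_j$ is a subsegment containing the origin. If $j$ is in the bottom of the chain of $R$ at some time, then $g_j=b>0$ at that time, so $B_j=B$. Thus $D_{rj}=0$ on $[0,\pi]$, and $j\in R$ by (S). Hence $R$ contains a bottom and $\mu>\sigma$, a contradiction.
\qed

\subsection{End of the proofs}

\noindent{\bf Proof of Theorem \ref{thm:model}.}\quad
The function $h_j=D_{rj}-b$ has nonnegative kinks wherever $D_{rj}>0$. At times with $b>0$ this follows from the first part of the proof of Lemma \ref{lem:E}. At the other times it follows from Lemmas \ref{lem:E} and \ref{lem:area}.

Let $P=\{j:g_j\not\equiv0\}$ and $j\in P$. Then $h_j<0$ on an arc of length at least $\pi$, so $h_j\le0$ everywhere by (S). Suppose that the arc $\{g_j>0\}$ ends at a time when $b>0$. There $D_{rj}=b>0$ and $h_j$ reaches zero with positive slope. Its kink is nonnegative, so $h_j$ becomes positive, which is impossible. The same applies to the beginning of the arc. Hence $\{g_j>0\}=\{b>0\}$ for all $j\in P$.

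When $b(t)>0$, the set $P$ thus consists of the atoms $j$ for which $\sum x_A\one[j\in A]>\sum x_A\varphi(A)$, the sums being over the chain of $R$. Such a level set is a member of the chain. When $b(t)=0$, we have $D_{rj}(t)=0$ for all $j\in P$, so no present cluster splits $P$. Therefore $P$ is an active cluster compatible with every active cluster.

The function $f(t)=\langle[P],\gamma(t)\rangle$ is then defined, nonnegative and not identically zero. Its kink vanishes when $P$ is present. At any other time $P$ is a cluster of some $\cK_N$. The path from $u_N$ to $v_N$ through $s[P]$ has length at least $2\|u_N\|$ for all $s\ge0$. Differentiating at $s=0$ shows that the kink $\langle[P],u_N\rangle+\langle[P],v_N\rangle$ is at most zero. But integrating $f''+f=0$ between the kinks shows that $\int_0^\ell f$ equals the sum of the kinks. This is a contradiction.
\qed

\noindent{\bf Proof of Theorem \ref{thm:main}(1).}\quad
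Allow $x_\Omega$ in (\ref{eq:coord}) to take any real value. Use the coordinates $\sqrt{w(A)}\,x_A$, where $w(A)$ is the width of the window of $|A|$. Splitting off $[\Omega]$ orthogonally, as in (\ref{eq:product}), identifies the enlarged space with $\mathbb R\times\cK$, where $\cK$ is the model with $M$ atoms of mass one. It is complete and CAT(0). Formulas (\ref{eq:normal}) and (\ref{eq:kink}) and the proof of Corollary \ref{cor:D} hold in it, with $\Omega$ counted as a member of $\cF$.

The subset $\cD_M$ is defined by the inequalities $\sum_{A\ni i}x_A\le0$ for $i\in\Omega$. In the new coordinates, the left side is the linear function $\one[i\in A]/\sqrt{w(A)}$. This is a nonnegative combination of the functions $h(A)=\one[i\in A,\ |A|<\sigma]$, where $\sigma$ is a break. At a node with $|N|<\sigma$ we have $h^N=D_{i\infty}^N$. At a node with $|N|>\sigma$, formula (\ref{eq:normal}) gives $h^N\ge0$. So these functions are convex along geodesics, and $\cD_M$ is a closed convex subset.

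Finally, the height $-x_\Omega$ has nonnegative normal parts by (\ref{eq:normal}), so it is convex as well.
\qed

\section{Concluding remarks and discussions}

We have shown that the choice between the Frobenius norm and a CAT(0) geodesic distance is largely unnecessary. For dendrograms of height at most one, displacing $k$ words changes the matrix by at most $\sqrt{2kM}$ in the Frobenius norm. It therefore costs $O(\sqrt{kM\log M})$ in every $d_\theta$. In contrast, deleting the large cluster of Example \ref{ex:word} costs at least $cM$ in $d_{1/4}+d_{3/4}$.

The theorem also bears on the proposal in \cite{KO} to represent a group of examinees by a Fr\'echet mean. By Theorem \ref{thm:main} and \cite{Sturm}, a random dendrogram $T$ of bounded height has a unique Fr\'echet mean $m_\theta(T)$, which is a dendrogram. For any joint distribution of $T$ and $T'$,
\[
d_\theta\bigl(m_\theta(T),m_\theta(T')\bigr)\le E\,d_\theta(T,T')\le C\sqrt{\log M}\;E\|T-T'\|_F .
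\]

Our results have two limitations. First, a single $d_\theta$ nearly ignores the clusters whose sizes are close to its breaks. This is why two distances, or a random one, are used. We do not know whether one fixed CAT(0) distance has distortion $O(\sqrt{\log M})$ on all pairs at once. The lower bound of Theorem \ref{thm:main}(3) concerns a single geodesic distance, and we have not proved it for sums. Second, the algorithm of Owen and Provan \cite{OP} relies on the cubical structure of the BHV space and does not apply to $d_\theta$. It remains to be seen whether $d_\theta$ can be computed in polynomial time.

\end{document}
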